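# Sharp consistency conditions for risk averse stochastic programs with mixture quasiconcave risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider law invariant convex risk measures that are continuous under bounded convergence and quasiconcave with respect to mixtures of distributions. Spectral, shortfall and entropic measures are examples. To each we attach an explicit function $\Psi$ of at most linear growth. For stationary ergodic data and a lower semicontinuous objective, the sample estimates epiconverge w.p.1 whenever $\Psi$ of the largest local gain is integrable. No moment condition on losses is needed. For independent data and locally bounded upper tail risk, the condition is also necessary for a finite limit. If, in addition, the risk measure is finite and strictly monotone on $L_p$ and the objective is continuous into $L_p$, lower semicontinuity can be replaced by an exact condition as well. Without quasiconcavity, we show that an integrable minorant can replace the $L_p$ minorant in Shapiro's epiconvergence theorem.

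**Key Words:** law invariant convex risk measures, stochastic programming, epiconvergence, Law of Large Numbers, envelope conditions, sample average approximation.

**Mathematics Subject Classification:** Primary: 90C15, 60F15, 62F12. Secondary: 91G70.

## 1 Introduction

When a decision is fitted to a sample, it may exploit a few observations at which it happens to produce a very large gain. Consistency theorems exclude this by bounding the objective from below. A risk averse decision maker discounts gains, so the bound should become less demanding as risk aversion grows. We determine the exact bound for a large class of risk measures.

Let $\mathcal X$ and $\Xi$ be complete separable metric spaces, let $\xi$ be a random element of $\Xi$ with distribution $P$, and let $G:\mathcal X\times\Xi\to\mathbb R$ be Borel. Write $G_x=G(x,\xi)$. The problem of interest is
$$\min_{x\in\mathcal X}\{g(x):=\rho(G_x)\}.\tag{1.1}$$
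The risk measure $\rho$ is initially a real valued functional on the bounded random variables of an atomless probability space. It is always assumed to be law invariant, to be normalized by $\rho(0)=0$, and to have the following properties.

(A1) *Monotonicity:* $Z\ge Z'$ implies $\rho(Z)\ge\rho(Z')$.

(A2) *Convexity:* $\rho$ is a convex function of $Z$.

(A3) *Translation equivariance:* $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$.

(A4) *Bounded convergence:* $\rho(Z_k)\to\rho(Z)$ if the $Z_k$ are uniformly bounded and $Z_k\to Z$ with probability one (w.p.1).

We extend $\rho$ to all real random variables by
$$\rho(Z):=\lim_{L\to\infty}\lim_{M\to\infty}\rho(Z^{M,L}),\qquad Z^{M,L}:=\max\{-M,\min\{Z,L\}\}.\tag{1.2}$$
A real valued convex risk measure on $L_p$, $p\in[1,\infty)$, is norm continuous [18]. It therefore satisfies (A4), and (1.2) returns its original values.

We also write $\rho(F)$ for the risk of a distribution $F$. Given a sample $\xi_1,\dots,\xi_N$ with marginal distribution $P$, let $\hat g_N(x)$ be the risk of the empirical distribution of $G(x,\xi_1),\dots,G(x,\xi_N)$. The sample counterpart of (1.1) is
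$$\min_{x\in\mathcal X}\hat g_N(x).\tag{1.3}$$

Shapiro [19, Theorem 3.1] proved that $\hat g_N$ epiconverges to $g$ w.p.1 on $\mathbb R^n$ when $\rho$ is finite on $L_p$, the sample is independent and identically distributed (iid), and three conditions hold.

(C1) $G_x\in L_p$ for every $x$.

(C2) $G(\cdot,s)$ is lower semicontinuous for $P$-almost every $s$.

(C3) Near each point, $G$ has a minorant in $L_p$ that does not depend on $x$.

His Law of Large Numbers [19, Theorem 2.1] was extended to Orlicz hearts and ergodic data by Krätschmer, Schied and Zähle [15]. Further results on Orlicz spaces are due to Delbaen [7] and to Gao and Xanthos [9]. Milz and Surowiec [17] treated infinite dimensional decisions. For the risk neutral theory see [2, 4, 11, 14]. The general epiconvergence theorems of this type known to us assume lower semicontinuity and a minorant that is at least integrable.

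Our exact results concern risk measures with one more property.

(Q) *Mixture quasiconcavity:* $\rho(tF+(1-t)F')\ge\min\{\rho(F),\rho(F')\}$ for all compactly supported distributions $F,F'$ and all $t\in[0,1]$.

Every infimum of expectations satisfies (Q), and so every optimized certainty equivalent does. See [1] for the stronger property of concavity in the distribution.

Let $B_t$ denote a Bernoulli variable with mean $t$, and define
$$\Psi(y):=\min\{N\in\mathbb N:\ \rho(-yB_{1/N})\ge-1\},\qquad y\ge0.\tag{1.4}$$
Thus $\Psi(y)$ is the least sample size at which one gain of size $y$, among zeros, lowers the risk by at most one. Here are two families satisfying (A1)–(A4) and (Q). The formulas for $\Psi$ are for $y\ge1$.

* *Spectral measures* are $\rho(F)=\int_0^1F^{-1}(t)\,d\psi(t)$, where $\psi$ is continuous, convex and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. If $F(L)=1$, then $\rho(F)=L-\int_{-\infty}^L\psi(F(z))\,dz$, which gives (Q). Here $\Psi(y)=\min\{N:y\psi(1/N)\le1\}$. For the expected maximum of $k$ independent copies, $\psi(t)=t^k$ and $\Psi(y)=\lceil y^{1/k}\rceil$. For the Average Value-at-Risk $\mathsf{AVaR}_\alpha$, $\alpha\in(0,1)$, we have $\psi(t)=[t-\alpha]_+/(1-\alpha)$ and $\Psi\le\lceil1/\alpha\rceil$.
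* *Shortfall measures* are defined by $\mathbb E\,\ell(Z-\rho(Z))=0$, where $\ell:\mathbb R\to\mathbb R$ is convex and strictly increasing with $\ell(0)=0$. Here $\Psi(y)=1+\lceil-\ell(1-y)/\ell(1)\rceil$. For the entropic measure $\log\mathbb Ee^Z$ this gives $\Psi\le2$.

The aim of this paper is to show that, under (Q), condition (C1) and finiteness on $L_p$ can be dropped, and (C3) can be replaced by the local condition
$$\mathbb E\,\Psi(H_V)<\infty,\qquad H_V:=\sup_{x\in V}[-G_x]_+.\tag{1.5}$$
For iid data and locally bounded upper tail risk, failure of (1.5) makes the lower epilimit equal to $-\infty$. For iid data we also weaken (C2). The two new conditions together characterize consistency when $\rho$ is finite and strictly monotone on $L_p$ and $x\mapsto G_x$ is continuous into $L_p$.

Without (Q) we prove that an $L_1$ minorant can replace (C3), so Theorem 3.1 below contains Shapiro's theorem. We do not characterize consistency for all convex risk measures. Example 3.1 shows that (1.5) need not suffice when (Q) fails.

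Two standard facts will be used repeatedly. First, by (A4) and Skorokhod's representation, $\rho$ is weakly continuous on the distributions supported in a fixed compact interval. Second, $\rho$ respects the increasing convex order [8, Section 4.5]: for bounded $Y,Y'$,
$$\mathbb E\phi(Y)\le\mathbb E\phi(Y')\ \text{ for all nondecreasing convex }\phi\quad\Longrightarrow\quad\rho(Y)\le\rho(Y').\tag{1.6}$$

Law invariance allows us to add independent randomization freely. A random variable is *simple* if it takes finitely many values. We write $Z_\pm=\max\{\pm Z,0\}$ and $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$. Infima and suprema of Borel functions over open subsets of $\mathcal X$ are universally measurable, by the projection theorem. All probability measures are completed.

## 2 Law of Large Numbers for mixture quasiconcave risk measures

This section deals with a single random variable. By (A4), $\Psi$ is finite on $[0,\infty)$, and we put $\Psi(\infty):=\sup_y\Psi(y)$. The quantity $\rho(-yB_t)$ is nonincreasing in $y$ and $t$ and continuous in $y$. Hence $\Psi$ is nondecreasing and left continuous. It equals one on $[0,1]$. By (1.6), $\rho(-kyB_{t/k})\ge\rho(-yB_t)$ for $k\in\mathbb N$. Therefore $\Psi(ky)\le k\Psi(y)$, and consequently
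$$\Psi(y)\le y+1,\qquad \Psi(y+y')\le2\Psi(y)+2\Psi(y').\tag{2.1}$$

**Theorem 2.1** *Suppose that $\rho$ satisfies* (Q) *and that $\mathbb E\Psi(Z_-)<\infty$. Let $\hat F_N$ be the empirical distributions of a stationary ergodic sequence $Z_1,Z_2,\dots$ with the marginal distribution of $Z$. Then $\rho(Z)\in(-\infty,+\infty]$, and $\rho(\hat F_N)\to\rho(Z)$ w.p.1.*

The proof uses three lemmas. The first does not require (Q).

**Lemma 2.1** *Let $b<c$ and $K,L\ge0$. There is $\delta>0$ such that, for every bounded $Y\le L$ and every event $E$ with $\Pr(E)\le\delta$,*
$$\rho(Y+K\mathbf 1_E)\ge c\quad\Longrightarrow\quad\rho(Y)>b.$$

**Proof.** Choose $t\in(0,1)$ with $(1-t)b+t(L+1)<c$. By (A4), choose $\delta$ with $\rho(Kt^{-1}B_\delta)\le1$. If $\rho(Y)\le b$, then
$$\rho(Y+K\mathbf 1_E)\le(1-t)\rho(Y)+t\rho(Y+Kt^{-1}\mathbf 1_E)\le(1-t)b+t(L+1)<c.\qquad∎$$

**Lemma 2.2** *Suppose that* (Q) *holds.*

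(i) *If $D\ge0$ is simple and $\mathbb E[\Psi(D);D>0]\le1$, then $\rho(-D)\ge-1$.*

(ii) *For every $a>0$ there is $k\in\mathbb N$ such that, for all $y\ge0$ and $N\in\mathbb N$, the inequality $\rho(-yB_{1/N})\ge-a$ implies $\Psi(y)\le kN$.*

**Proof.** (i) Let $D$ take the positive values $y_i$ with probabilities $a_i$, and put $n_i=\Psi(y_i)$. The distribution of $-D$ is a mixture of the distributions of $-y_iB_{1/n_i}$, with weights $a_in_i$, and of the point mass at zero. Each component has risk at least $-1$.

(ii) The variable $a-yB_{1/N}$ has nonnegative risk. Mix its distribution, with weight $1/k$, with the point mass at zero. The mixture has nonnegative risk. It is the distribution of $-y\mathbf 1_{E'}+a\mathbf 1_E$, where $E'\subset E$, $\Pr(E')=1/(kN)$ and $\Pr(E)=1/k$. Apply Lemma 2.1 with $b=-1$, $c=L=0$ and $K=a$. For $k\ge1/\delta$ it gives $\rho(-y\mathbf 1_{E'})>-1$. ∎

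The next lemma is a Fatou lemma for risk measures, in which uniform integrability is required only of $\Psi(Y_-)$.

**Lemma 2.3** *Suppose that* (Q) *holds. Let $Z$ have distribution function $F$, let $W\ge0$ be integrable, and let $b<\rho(Z)$. There is $j\in\mathbb N$ such that $\rho(Y)>b$ for every simple $Y$ satisfying*
$$\Pr(Y\le z)\le F(z+1/j)+1/j,\qquad z\in\mathbb R,\tag{2.2}$$
$$\mathbb E[\Psi(Y_-)-R]_+\le\mathbb E[W-R]_++1/j,\qquad R=1,\dots,j.\tag{2.3}$$
*The same is true without* (Q) *if $\Psi(Y_-)$ is replaced by $Y_-$ in* (2.3).

**Proof.** For each $j$, let $Y_j$ satisfy (2.2) and (2.3). It suffices to show that $\rho(Y_j)>b$ for large $j$. By (1.2), there are $c>b$ and $L>0$ such that $\rho(Z^{M,L})>c$ for all $M>0$. For fixed $M$, (2.2) shows that every weak cluster point of the distributions of $Y_j^{M,L}$ stochastically dominates that of $Z^{M,L}$. Hence
$$\rho(Y_j^{M,L})>c\quad\text{for all large }j.\tag{2.4}$$
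Put $T_j(M):=\mathbb E[\Psi(-Y_j);Y_j<-M]$. For every $R\in\mathbb N$,
$$\limsup_jT_j(M)\le\mathbb E[W-R]_++R\,F(-M).$$
Letting first $M$ and then $R$ tend to infinity, we obtain
$$\lim_{M\to\infty}\limsup_jT_j(M)=0.\tag{2.5}$$

Choose $M_0>|c|$ with $\limsup_jT_j(M_0)<1/2$, and put $K=c+M_0+1$. Let $\delta<1$ be given by Lemma 2.1 for $b,c,K,L$. Then choose $M\ge M_0$ with $\limsup_jT_j(M)<\delta/4$.

Fix a large $j$ and write $U=\min\{Y_j,L\}$. Let $E_0$ be an independent event of probability $\delta/2$, and let $E=E_0\cup\{U<-M\}$. Since $\Psi\ge1$, we have $\delta/2\le\Pr(E)\le\delta$.

The distribution of $U$ given $E^c$ is its distribution given $U\ge-M$. It stochastically dominates that of $Y_j^{M,L}$, so its risk exceeds $c$ by (2.4).

To treat the distribution given $E$, let $D=-U\mathbf 1_{\{U<-M_0\}}$. Then
$$\mathbb E[\Psi(D);\{D>0\}\cap E]\le T_j(M)+\tfrac\delta2T_j(M_0)\le\tfrac\delta2\le\Pr(E).$$
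Since $U\ge-M_0-D$, Lemma 2.2(i) shows that the distribution of $U+K$ given $E$ has risk at least $K-M_0-1=c$.

Now (Q) gives $\rho(U+K\mathbf 1_E)\ge c$, and Lemma 2.1 gives $\rho(Y_j)\ge\rho(U)>b$.

For the last assertion, redefine $T_j(M)=\mathbb E[-Y_j;Y_j<-M]$. Relations (2.4) and (2.5) hold as before. Let $d=\mathbb E[Y_j^{M,L}-U]\le T_j(M)$. The quantile function of $U$ minus that of $Y_j^{M,L}-d$ is nondecreasing and has integral zero. Thus $U$ dominates $Y_j^{M,L}-d$ in the convex order. By (1.6), $\rho(Y_j)\ge\rho(Y_j^{M,L})-T_j(M)$. Choosing $M$ with $\limsup_jT_j(M)<c-b$ completes the proof. ∎

**Proof of Theorem 2.1.** Apply Lemma 2.3 with $W=\Psi(Z_-)$. By the ergodic theorem and the Glivenko–Cantelli theorem for ergodic sequences, w.p.1 a variable with distribution $\hat F_N$ satisfies (2.2) and (2.3) for all large $N$. Hence $\liminf_N\rho(\hat F_N)\ge\rho(Z)$ w.p.1.

Also, if $M_0>0$ satisfies $\mathbb E[\Psi(-Z);Z<-M_0]<1$, Lemma 2.2(i) gives $\liminf_N\rho(\hat F_N)\ge-M_0-1$ w.p.1. Both assertions will therefore follow once we show that
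$$\limsup_N\rho(\hat F_N)\le c\quad\text{w.p.1, for every real }c>\rho(Z).\tag{2.6}$$

By (1.2), there are intervals $I_k=[-M_k,L_k]$, increasing to $\mathbb R$ and containing $c+1$, such that $Z^{(k)}:=Z^{M_k,L_k}$ has risk less than $c$. If $Z$ is bounded above, then $Z\le Z^{(k)}$ for some $k$, and (2.6) follows from weak continuity on $I_k$. Suppose then that $Z$ is not bounded above.

The set $\mathfrak A_k$ of distributions on $I_k$ with risk at least $c$ is weakly compact, and it is convex by (Q). By strict separation there is a continuous function $v_k$ on $I_k$ such that
$$\mathbb Ev_k(Z^{(k)})<0<\int v_k\,dQ\qquad\text{for all }Q\in\mathfrak A_k.$$
For $z\in I_k$, let $u_k(z)$ be the minimum of $\int v_k\,d\nu$ over the distributions $\nu$ on $I_k$ with mean at least $z$. The function $u_k$ is convex and nondecreasing, and $u_k\le v_k$.

Let $Q\in\mathfrak A_k$ have finite support. Replacing each atom by a corresponding minimizing $\nu$ produces, by (1.6), another member of $\mathfrak A_k$. Hence $\int u_k\,dQ>0$. In particular $u_k(c+1)>0$, and we rescale so that $u_k(c+1)=1$.

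Taking for $Q$ the distribution of $c+1-yB_{1/\Psi(y)}$ gives $u_k(c+1-y)\ge-\Psi(y)$ whenever $y\ge0$ and $c+1-y\in I_k$. Thus
$$u_k(Z^{(k)})\ge-W',\qquad W':=\Psi([c+1-Z]_+),$$
and $W'$ is integrable by (2.1). Since $\mathbb Eu_k(Z^{(k)})<0$, it follows that $u_k(z)\Pr(Z\ge z)\le\mathbb EW'$ for $z\in I_k$.

The convex functions $u_k$ are therefore pointwise bounded. A subsequence converges locally uniformly to a convex nondecreasing function $u:\mathbb R\to\mathbb R$. We have $u(c+1)=1$, and $\mathbb Eu(Z)\le0$ by Fatou's lemma. Moreover,
$$\int u\,dQ\ge0\quad\text{for every finitely supported }Q\text{ with }\rho(Q)\ge c.\tag{2.7}$$

The function $u$ is not constant, so it is strictly increasing on a right half-line. As $Z$ is not bounded above, $\mathbb Eu(Z-\varepsilon)<0$ for every $\varepsilon>0$. By the ergodic theorem, w.p.1 we have $N^{-1}\sum_{i\le N}u(Z_i-\varepsilon)<0$ for large $N$. Then (2.7) gives $\rho(\hat F_N)<c+\varepsilon$. This proves (2.6). ∎

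Unlike the results of [9, 15, 19], Theorem 2.1 needs (Q). In return it places no condition on $Z_+$ and does not require $Z_-$ to be integrable. For spectral measures $\rho(\hat F_N)$ is an L-statistic; see van Zwet [21] for strong laws and Mason [16] for moment characterizations in that setting. The construction of a loss function by separating sets of distributions follows an idea of Weber [22].

The condition $\mathbb E\Psi(Z_-)<\infty$ cannot be weakened. If it fails, the sample is iid and $\rho(\lambda Z_+)<\infty$ for some $\lambda>1$, then $\liminf_N\rho(\hat F_N)=-\infty$ w.p.1. This is Theorem 3.2 below for a one-point set $\mathcal X$. It can happen while $\rho(Z)$ is finite: take $\psi(t)=t^2$ and $Z\le0$ with $\Pr(Z<-y)=y^{-1/2}/\log y$ for large $y$.

## 3 Conditions for convergence of risk averse stochastic programs

We now let the decision vary. For a nonempty open set $V\subset\mathcal X$, put $\hat v_N(V):=\inf_{x\in V}\hat g_N(x)$. The lower and upper epilimits of $\hat g_N$ at $\bar x$ are
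$$\sup_{V\ni\bar x}\liminf_{N}\hat v_N(V)\qquad\text{and}\qquad\sup_{V\ni\bar x}\limsup_{N}\hat v_N(V),$$
where $V$ may be restricted to a fixed countable base. We write $\hat g_N\xrightarrow{e}g$ if both equal $g$ everywhere. This agrees with the sequential definition used in [19]; see [5, Chapter 8].

Say that $x$ *$\varepsilon$-undercuts* $\bar x$ at $s\in\Xi$ if $G(x,s)<G(\bar x,s)-\varepsilon$. We use the following conditions, in which neighborhoods are open.

(C2′) There are no $\bar x\in\mathcal X$, $\varepsilon>0$ and Borel set $A\subset\Xi$ with $P(A)>0$ that have the following property. For every neighborhood $V$ of $\bar x$, every $m\in\mathbb N$ and $P^m$-almost every $(s_1,\dots,s_m)\in A^m$, some $x\in V$ $\varepsilon$-undercuts $\bar x$ at all of $s_1,\dots,s_m$.

(C3′) Every point has a neighborhood $V$ with $\mathbb E\Psi(H_V)<\infty$.

(C4) Every point has a neighborhood $V$ such that
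$$\sup_{x\in V}\rho(\lambda[G_x]_+)<\infty\quad\text{for some }\lambda>1.\tag{3.1}$$

Condition (C2) implies (C2′), as one sees by taking $m=1$. Condition (C2′) is a local, one-sided form of Talagrand's condition for Glivenko–Cantelli classes [20]. Condition (C3) implies (C3′) by (2.1). For the entropic measure and for $\mathsf{AVaR}_\alpha$ with $\alpha>0$, (C3′) always holds. Condition (C4) is what we mean by locally bounded upper tail risk, and it is needed only for the converse results.

**Theorem 3.1** *Suppose that the sample is iid and* (C2′) *holds, or that it is stationary ergodic and* (C2) *holds. Suppose also that one of the following is true.*

(a) *Conditions* (Q) *and* (C3′) *hold.*

(b) *Every point has a neighborhood $V$ with $\mathbb EH_V<\infty$, and $\hat g_N(x)\to g(x)$ w.p.1 for each $x$.*

*Then $g$ is lower semicontinuous and $\hat g_N\xrightarrow{e}g$ w.p.1.*

The pointwise convergence in (b) holds if $\rho$ is finite on $L_p$ and (C1) is satisfied, by [19, Theorem 2.1] for iid data and [15, Theorem 2.6] for ergodic data.

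For the proof we need a local version of Talagrand's argument.

**Lemma 3.1** *Fix $\bar x$ and $\varepsilon>0$. Let $\Delta_N(V)$ be the largest fraction of $\xi_1,\dots,\xi_N$ at which a single $x\in V$ $\varepsilon$-undercuts $\bar x$. Under either assumption in the first sentence of Theorem 3.1, there is a neighborhood $V$ of $\bar x$ with $\limsup_N\Delta_N(V)<\varepsilon$ w.p.1.*

**Proof.** Let $V_l$ be the open ball of radius $1/l$ about $\bar x$, and let $P_N$ be the empirical measure of the sample. We have $\Delta_N(V_l)\le P_N\{\inf_{x\in V_l}G_x<G_{\bar x}-\varepsilon\}$. Under (C2), the $P$-measure of this set tends to zero as $l\to\infty$, and the ergodic theorem gives the assertion.

In the iid case, suppose that the assertion fails. By the Hewitt–Savage zero-one law, $\limsup_N\Delta_N(V_l)\ge\varepsilon$ w.p.1 for every $l$.

Let $\chi_{l,m}$ be the indicator of those $s\in\Xi^m$ for which no $x\in V_l$ $\varepsilon$-undercuts $\bar x$ at all coordinates. For all $l,m,n$, choose a bounded continuous $\phi$ and a bounded Borel $e\ge|\chi_{l,m}-\phi|$ with $\int e\,dP^m\le1/n$. Hoeffding's strong law for U-statistics [12] implies that $\int e\,dP_N^m\to\int e\,dP^m$ w.p.1 for each bounded Borel $e$. Fix a sample path on which all these countably many statements hold and $P_N\to P$ weakly.

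Choose $N_k\to\infty$ and $x_k\in V_k$ such that the restriction $\nu_k$ of $P_{N_k}$ to $\{G_{x_k}<G_{\bar x}-\varepsilon\}$ has mass at least $\varepsilon/2$. By tightness, a subsequence converges weakly to a nonzero measure $\nu\le P$. For $k\ge l$ we have $\int\chi_{l,m}\,d\nu_k^m=0$, and so
$$\int\phi\,d\nu_k^m\le\int e\,dP_{N_k}^m.$$
In the limit $\int\phi\,d\nu^m\le1/n$, whence $\int\chi_{l,m}\,d\nu^m\le2/n$. Thus $\int\chi_{l,m}\,d\nu^m=0$ for all $l,m$. The set $A=\{d\nu/dP>0\}$ contradicts (C2′). ∎

**Proof of Theorem 3.1.** In case (a), Theorem 2.1 gives $\hat g_N(x)\to g(x)$ w.p.1 for each $x$. In case (b) this is assumed. Applying it along a minimizing sequence for $g$ in each basic set $V$, we get $\limsup_N\hat v_N(V)\le\inf_Vg$ w.p.1. So w.p.1 the upper epilimit is at most $g$ everywhere.

Now fix $\bar x$ and $b<g(\bar x)$. Let $V_0$ be a neighborhood of $\bar x$ as in (a) or (b), and put $W=\Psi(H_{V_0})$ or $W=H_{V_0}$, respectively. Take $j$ from Lemma 2.3 with $Z=G_{\bar x}$. Put $\varepsilon=1/(3j)$, and take a basic neighborhood $V\subset V_0$ as in Lemma 3.1.

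Let $F$ and $\hat F_N$ be the true and empirical distribution functions of $G_{\bar x}$. For $x\in V$, the fraction of observations with $G(x,\xi_i)\le z$ is at most $\hat F_N(z+\varepsilon)+\Delta_N(V)$. Consequently, the empirical distribution of every $G_x$, $x\in V$, satisfies the hypotheses of Lemma 2.3 as soon as
$$\begin{gathered}\|\hat F_N-F\|_\infty\le\varepsilon,\qquad\Delta_N(V)\le2\varepsilon,\\ \frac1N\sum_{i=1}^N[W(\xi_i)-R]_+\le\mathbb E[W-R]_++\frac1j,\qquad R=1,\dots,j.\end{gathered}\tag{3.2}$$
Thus (3.2) implies $\hat v_N(V)\ge b$. W.p.1, (3.2) holds for all large $N$, so $\liminf_N\hat v_N(V)\ge b$ w.p.1.

The last statement involves only the pair $(V,b)$. For rational $b$ there are countably many such pairs. Hence, outside a single null set, the lower epilimit is at least $g$ everywhere. Finally, $g$ is lower semicontinuous because it is an epilimit. ∎

We turn to necessity. For uniform convergence of sample means, the necessity of an integrable envelope is classical [10, 20].

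**Theorem 3.2** *Let the sample be iid and let* (Q) *hold. If an open set $V$ satisfies* (3.1) *and $\mathbb E\Psi(H_V)=\infty$, then*
$$\liminf_N\hat v_N(V)=-\infty\quad\text{w.p.1.}$$
*Consequently, if* (C2′) *and* (C4) *hold and $g$ is real valued, then $\hat g_N\xrightarrow{e}g$ w.p.1 if and only if* (C3′) *holds.*

**Proof.** Let $C\ge0$ be the supremum in (3.1), and put $\mu=\sqrt\lambda$ and $\kappa=1-1/\mu$. Fix $b\in\mathbb R$. Choose $a>0$ with $C-\kappa a<b$, and take $k$ from Lemma 2.2(ii). For $N\ge2$ define
$$E_N=\{\Psi(H_V(\xi_N))>kN\},\qquad E_N'=E_N\cap\{\hat v_N(V)<b\}.$$
We claim that
$$\Pr(E_N')\ge\kappa\Pr(E_N).\tag{3.3}$$

Fix a value $s$ of $\xi_N$ for which $E_N$ occurs. Since $\Psi$ is left continuous, there is $x\in V$ with $y:=-G(x,s)>0$ and $\Psi(y)>kN$. By the choice of $k$, $\rho(-yB_{1/N})<-a$.

Daniels' theorem [6] states that the empirical distribution function $\Gamma$ of an iid uniform sample of any size satisfies $\Pr\{\sup_{0<t\le1}\Gamma(t)/t\ge\mu\}=1/\mu$. Apply it, through the quantile transformation, to $G(x,\xi_1),\dots,G(x,\xi_{N-1})$. Let $Y$ have the empirical distribution of these numbers together with $-y$. With probability at least $\kappa$, the sample is such that
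$$\Pr(Y>z)\le\mu P(G_x>z)\qquad\text{for all }z\ge0.$$
For such a sample, with $B_{1/\mu}$ independent of $Y$, the variable $Y_+B_{1/\mu}$ is stochastically dominated by $[G_x]_+$. Jensen's inequality and (1.6) give
$$\rho(\mu Y_+)\le\rho(\mu^2Y_+B_{1/\mu})\le C.$$
Since $\Pr(Y_-\ge y)\ge1/N$, convexity and monotonicity yield
$$\hat g_N(x)=\rho(Y)\le\mu^{-1}\rho(\mu Y_+)+\kappa\rho(-Y_-/\kappa)\le C+\kappa\rho(-yB_{1/N})<b.$$
Integrating over $s$ proves (3.3). No measurable choice of $x$ is needed, because $E_N'$ itself is measurable.

The events $E_N$ are independent, and $\sigma_n:=\sum_{N=2}^n\Pr(E_N)\to\infty$ because $\mathbb E\Psi(H_V)=\infty$. The Kochen–Stone inequality [13] gives
$$\Pr(E_N'\text{ infinitely often})\ge\limsup_n\frac{\big(\sum_{N\le n}\Pr(E_N')\big)^2}{\sum_{N,N'\le n}\Pr(E_N'\cap E_{N'}')}\ge\lim_n\frac{\kappa^2\sigma_n^2}{\sigma_n+\sigma_n^2}=\kappa^2.$$
By the Hewitt–Savage law, $\liminf_N\hat v_N(V)\le b$ w.p.1. Since $b$ is arbitrary, the first assertion follows.

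If (C4) holds and (C3′) fails at $\bar x$, the first assertion applies to all small neighborhoods of $\bar x$. The lower epilimit at $\bar x$ is then $-\infty$. Together with Theorem 3.1, this proves the second assertion. ∎

Call $\rho$ *strictly monotone* on $L_p$ if $\rho(Z)>\rho(Z')$ whenever $Z,Z'\in L_p$, $Z\ge Z'$ and $\Pr(Z>Z')>0$. The next characterization assumes no regularity of the functions $G(\cdot,s)$.

**Theorem 3.3** *Let the sample be iid and $p\in[1,\infty)$. Suppose that $\rho$ satisfies* (Q) *and is finite and strictly monotone on $L_p$, and that $x\mapsto G_x$ is continuous from $\mathcal X$ into $L_p$. Then $\hat g_N\xrightarrow{e}g$ w.p.1 if and only if* (C2′) *and* (C3′) *hold.*

**Proof.** Sufficiency is Theorem 3.1. The function $x\mapsto\rho(2[G_x]_+)$ is continuous, so (C4) holds. The first assertion of Theorem 3.2 then shows that (C3′) is necessary.

Suppose that $\bar x,\varepsilon,A$ violate (C2′), and put $f=G(\bar x,\cdot)-\varepsilon\mathbf 1_A$. Fix a neighborhood $V$ of $\bar x$, an integer $N$ and $\eta>0$. Let $S\subset\Xi^N$ consist of those $s$ for which no $x\in V$ satisfies $G(x,s_i)\le f(s_i)+\eta$ for all $i$. We show that $P^N(S)=0$.

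Given $\gamma>0$, choose a neighborhood $V'\subset V$ of $\bar x$ on which $P(G_x>G_{\bar x}+\eta)\le\gamma$. For $I\subset\{1,\dots,N\}$, let $S_I$ be the part of $S$ where $s_i\in A$ exactly for $i\in I$. For almost every $(s_i)_{i\in I}\in A^I$, some $x\in V'$ $\varepsilon$-undercuts $\bar x$ at all these points. (If $I$ is empty, take $x=\bar x$.) On the corresponding section of $S_I$ we must have $G(x,s_i)>G(\bar x,s_i)+\eta$ for some $i\notin I$. The section therefore has measure at most $N\gamma$. Fubini's theorem gives $P^N(S)\le2^NN\gamma$, and $\gamma$ is arbitrary.

Since $\eta$ is also arbitrary, w.p.1 $\hat v_N(V)$ is at most the empirical risk of $f(\xi_1),\dots,f(\xi_N)$. By [19, Theorem 2.1], this empirical risk converges w.p.1 to $\rho(f(\xi))$. Hence the upper epilimit at $\bar x$ is at most $\rho(f(\xi))<g(\bar x)$. ∎

Theorem 3.3 remains true without (Q) for mean-risk models $\rho=\tau\mathbb E+(1-\tau)\rho_0$, where $\tau\in(0,1]$ and $\rho_0$ is any normalized law invariant convex risk measure that is finite on $L_p$. Indeed, $\rho(-yB_{1/N})\le-\tau y/N$. With (2.1) this gives $\tau y\le\Psi(y)\le y+1$, so Theorem 3.1(b) provides sufficiency. It also gives Lemma 2.2(ii), which is the only consequence of (Q) used for necessity.

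Finally, let $\vartheta^*$ and $\hat\vartheta_N$ be the optimal values of (1.1) and (1.3). The same function $\Psi$ determines how often the sample problem is too optimistic.

**Theorem 3.4** *Let $\mathcal X$ be nonempty and compact, let the sample be iid, and suppose that* (Q), (C2′) *and* (C4) *hold. Put $W=\Psi(H_{\mathcal X})$.*

(i) *If $\mathbb EW<\infty$, then $\vartheta^*$ is finite and $\hat\vartheta_N\to\vartheta^*$ w.p.1. Moreover, w.p.1, every sequence $x_N$ with $\hat g_N(x_N)-\hat\vartheta_N\to0$ approaches the solution set of* (1.1). *If $\mathbb EW=\infty$, then $\liminf_N\hat\vartheta_N=-\infty$ w.p.1.*

(ii) *Let $b<\vartheta^*$ be real and let $r\ge1$. Then*
$$\sum_{N\ge1}N^{r-2}\Pr(\hat\vartheta_N<b)<\infty\quad\Longleftrightarrow\quad\mathbb EW^r<\infty.$$
*Also, $\Pr(\hat\vartheta_N<b)$ tends to zero exponentially fast if and only if $\mathbb Ee^{tW}<\infty$ for some $t>0$.*

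**Proof.** Cover $\mathcal X$ by finitely many open sets $V$ satisfying (3.1). Then $W$ is the maximum of the corresponding variables $\Psi(H_V)$.

(i) If $\mathbb EW=\infty$, apply Theorem 3.2 to one of these sets. If $\mathbb EW<\infty$, then $g$ is real valued by Theorem 2.1 and (C4), and Theorem 3.1 applies. On a compact space, epiconvergence implies convergence of infima, and cluster points of asymptotically minimizing sequences minimize the limit [5, Chapter 7].

(ii) For sufficiency, cover $\mathcal X$ instead by finitely many of the neighborhoods constructed for $b$ in the proof of Theorem 3.1, with $V_0=\mathcal X$. If $\hat\vartheta_N<b$, then (3.2) fails for one of them.

Changing one observation changes $\|\hat F_N-F\|_\infty$ and $\Delta_N(V)$ by at most $1/N$. By the bounded differences inequality, each exceeds its mean by $t$ with probability at most $e^{-2Nt^2}$. The first mean tends to zero, and the second has upper limit at most $\varepsilon$. So the first two inequalities in (3.2) fail with exponentially small probability.

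The other inequalities concern sample means $\bar X_N$ of the variables $X=[W-R]_+$. If $\mathbb EX^r<\infty$, the Baum–Katz theorem [3] gives $\sum_NN^{r-2}\Pr(|\bar X_N-\mathbb EX|>1/j)<\infty$. If $X$ has an exponential moment, Chernoff's bound gives exponential decay. This proves sufficiency.

For necessity, let $V$ satisfy (3.1), and take $\kappa$ and $k$ from the proof of (3.3), which did not use $\mathbb E\Psi(H_V)=\infty$. Let $J$ be the number of $i\le N$ with $\Psi(H_V(\xi_i))>kN$, and put
$$a_N=\mathbb EJ=N\,P\{\Psi(H_V)>kN\}.$$
By (3.3) and symmetry, $\mathbb E[J;\hat\vartheta_N<b]\ge\kappa a_N$ for $N\ge2$. Since $\mathbb EJ^2\le a_N+a_N^2$, the Cauchy–Schwarz inequality gives
$$\Pr(\hat\vartheta_N<b)\ge\kappa^2\frac{a_N}{1+a_N}.\tag{3.4}$$
We have $a_n\ge a_N/2$ for $N/2\le n\le N$. Convergence of the series in (ii) therefore forces $a_N\to0$, and then $\sum_NN^{r-2}a_N<\infty$. The latter is equivalent to $\mathbb E\Psi(H_V)^r<\infty$. Likewise, exponential decay in (3.4) forces exponential decay of $a_N$, so $\Psi(H_V)$ has an exponential moment. Taking the maximum over the finite cover finishes the proof. ∎

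**Example 3.1** Let $\mathcal X=[0,1]$, let $\xi$ be uniform on $[0,1]$, and fix $\beta>0$. Put $G(0,s)=0$ and
$$G(x,s)=-x^{-\beta}\big[1-e^{1/x}|s-x|\big]_+,\qquad x>0.$$
The function $G(\cdot,s)$ is continuous for $s>0$, and $x\mapsto G_x$ is continuous into every $L_p$ with $p<\infty$. For a neighborhood $V$ of zero and $s>0$ we have $H_V(s)\le(2/s)^\beta$, and $H_V(s)\ge s^{-\beta}$ if $s\in V$.

Thus (C3) requires $\beta<1/p$, and an integrable minorant requires $\beta<1$. For the expected maximum of $k$ independent copies, Theorem 3.2 shows that $\hat g_N\xrightarrow{e}g$ w.p.1 exactly when $\beta<k$. For the entropic measure and for $\mathsf{AVaR}_\alpha$ with $\alpha>0$, epiconvergence holds for every $\beta$.

Now take $\beta\ge1$, add $\mathbf 1_{\{s>0.9\}}$ to $G(x,s)$, and consider the coherent risk measure
$$\rho=\max\big\{\mathsf{AVaR}_{0.5},\ \tfrac12\mathbb E+\tfrac12\mathsf{AVaR}_{0.9}\big\}.$$
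Here $\Psi\le2$, so (C3′) holds, and $g(0)=\max\{0.2,0.55\}=0.55$. By Theorem 3.2 for the expectation, the infimum of the sample mean over any neighborhood of zero has lower limit $-\infty$ w.p.1. Since $G_x\le G_0\le1$, the lower epilimit of $\hat g_N$ at zero is at most $0.2$. Hence (Q) cannot be omitted from Theorem 3.1(a).

## References

[1] B. Acciaio and G. Svindland, Are law-invariant risk functions concave on distributions?, *Dependence Modeling*, 1 (2013), 54–64.

[2] Z. Artstein and R.J.-B. Wets, Consistency of minimizers and the SLLN for stochastic programs, *Journal of Convex Analysis*, 2 (1995), 1–17.

[3] L.E. Baum and M. Katz, Convergence rates in the law of large numbers, *Transactions of the American Mathematical Society*, 120 (1965), 108–123.

[4] C. Choirat, C. Hess and R. Seri, A functional version of the Birkhoff ergodic theorem for a normal integrand: a variational approach, *Annals of Probability*, 31 (2003), 63–92.

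[5] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, Boston, 1993.

[6] H.E. Daniels, The statistical theory of the strength of bundles of threads. I, *Proceedings of the Royal Society of London A*, 183 (1945), 405–435.

[7] F. Delbaen, Law of large numbers for risk measures, arXiv:2109.10612, 2021.

[8] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, Second Edition, de Gruyter, Berlin, 2004.

[9] N. Gao and F. Xanthos, A note on continuity and asymptotic consistency of measures of risk and variability, arXiv:2405.09766, 2024.

[10] E. Giné and J. Zinn, Some limit theorems for empirical processes, *Annals of Probability*, 12 (1984), 929–989.

[11] C. Hess, Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator, *Annals of Statistics*, 24 (1996), 1298–1315.

[12] W. Hoeffding, The strong law of large numbers for U-statistics, Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

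[13] S. Kochen and C. Stone, A note on the Borel–Cantelli lemma, *Illinois Journal of Mathematics*, 8 (1964), 248–251.

[14] L.A. Korf and R.J.-B. Wets, Random lsc functions: an ergodic theorem, *Mathematics of Operations Research*, 26 (2001), 421–445.

[15] V. Krätschmer, A. Schied and H. Zähle, Comparative and qualitative robustness for law-invariant risk measures, *Finance and Stochastics*, 18 (2014), 271–295.

[16] D.M. Mason, Some characterizations of strong laws for linear functions of order statistics, *Annals of Probability*, 10 (1982), 1051–1057.

[17] J. Milz and T.M. Surowiec, Asymptotic consistency for nonconvex risk-averse stochastic optimization with infinite-dimensional decision spaces, *Mathematics of Operations Research*, 49 (2024), 1403–1418.

[18] A. Ruszczyński and A. Shapiro, Optimization of convex risk functions, *Mathematics of Operations Research*, 31 (2006), 433–452.

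[19] A. Shapiro, Consistency of sample estimates of risk averse stochastic programs, *Journal of Applied Probability*, 50 (2013), 533–541.

[20] M. Talagrand, The Glivenko–Cantelli problem, *Annals of Probability*, 15 (1987), 837–870.

[21] W.R. van Zwet, A strong law for linear functions of order statistics, *Annals of Probability*, 8 (1980), 986–990.

[22] S. Weber, Distribution-invariant risk measures, information, and dynamic consistency, *Mathematical Finance*, 16 (2006), 419–441.
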